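# A Second-Order Convex Envelope Formula for Multilinear Functions and the Complexity of Finding One Facet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rikun's formula attaches an affine function to each vertex of a product of polytopes. It gives a facet of the convex envelope of a multilinear function only when it passes a global validity test, and for some functions no vertex passes. We correct the formula so that it gives a facet at every vertex. On the unit cube, under a condition on the faces of dimension three and four, the correction depends only on second differences at the vertex, and the corrected formula gives the entire envelope. This covers all M♮-convex functions. For functions of degree at most three, and for those whose mixed second derivatives do not change sign, the condition is necessary and sufficient for exactness on every face in every order of the variables. For two vector arguments, one of which ranges over a simple polytope, the correction is computable in polynomial time. For three arguments over simple polytopes, finding even one facet is NP-hard.

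**Key words:** Convex envelope, multilinear function, lifting, M♮-convexity, bilinear programming, computational complexity.

## Introduction

Let $P=P_1\times\dots\times P_k$, where $P_i\subset R^{n_i}$ is a full-dimensional polytope, and let $L(x_1,\dots,x_k)$ be a *general multilinear function*, that is, affine in each vector $x_i$. Its convex envelope $\operatorname{conv}_PL$ is polyhedral [16]. The affine pieces of the envelope, which define the nonvertical facets of its epigraph, are called its *elements*. For a vertex $\xi$ of $P$, Rikun introduced the function

$$L_\xi(x)=\sum_{i=1}^kL(\xi_1,\dots,\xi_{i-1},x_i,\xi_{i+1},\dots,\xi_k)-(k-1)L(\xi).\tag{1}$$

His main result [16, Theorem 2.1] is that $L_\xi$ is an element whenever

$$L_\xi(x)\le L(x)\quad\text{for all }x\in\operatorname{vert}P.\tag{2}$$

This hypothesis is restrictive. On $U^n=[0,1]^n$, the function $\sum_{i<j}x_ix_j$ has the $n$ elements

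$$(r-1)\sum_jx_j-\binom r2,\qquad r=1,\dots,n,\tag{3}$$

and (1) supplies only two of them. For $x_1x_2+x_2x_3-x_1x_3$ it supplies none [16, Remark 2.2].

Later descriptions of whole envelopes rest on other constructions. They treat symmetric polynomials [17, 23], functions of three variables [11] and monomials on special boxes [8]. The largest body of work concerns submodular functions and their extensions [7, 9, 20, 22]. Among supermodular functions, the M♮-convex ones (negatives of gross substitutes valuations) have a local optimality criterion [12], and algorithms evaluate envelopes of this type in polynomial time; see [10]. Cheung, Chin, Liu and Vinzant [2] give a local characterization of the wider class of valuated Δ-matroids. To our knowledge, these works do not give a formula that lists all elements of an M♮-convex function. Computing the envelope is NP-hard in general [4], but this leaves open whether *some* element can always be found quickly.

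The paper deals with three questions.

1. *Can hypothesis (2) be removed?* Section 1 gives an element at every vertex, for every $L$, which equals $L_\xi$ when (2) holds. For $k=2$ it has a closed form at a simple vertex.
2. *When does such a formula give all elements?* Section 2 contains the main result. Under a condition on the three- and four-dimensional faces of $U^n$, the explicit correction (7)–(8) of Rikun's formula gives the whole envelope. We prove a converse for two broad classes of functions.
3. *Can one element always be found quickly?* Section 3 shows that, unless P = NP, the answer is no for $k=3$ on products of simplices and for $k=4$ on cubes.

Section 1 adapts the classical technique of lifting [13, 15, 24]. Lemma 2.1 is due to [2]. Lemma 2.2 is modelled on Tutte's theorem that, for each element of a connected matroid, its deletion or its contraction is connected [21]. See [3] for Δ-matroid versions of that theorem, and [19] for a related count of cells in matroid subdivisions.

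## 1. An Element of the Convex Envelope at Every Vertex

The graph of $\operatorname{conv}_PL$ is the lower boundary of the convex hull of the points $(v,L(v))$, $v\in\operatorname{vert}P$ [16, Theorem 1.2 and Remark 1.3]. We may therefore work with vertices only.

DEFINITION 1.1. An affine function $h$ is a *minorant* if $h\le L$ on $\operatorname{vert}P$. Its *contact set* consists of the vertices at which $h=L$. The convex hull of a nonempty contact set is a *cell*.

We use the standard properties of regular subdivisions [5, Chapter 2]. The cells form a polyhedral subdivision of $P$, and the envelope is affine on each of them. A face of a cell is a cell. The cells lying in a face $F$ of $P$ are the cells of the restriction of $L$ to $F$. The elements are the minorants with full-dimensional cells.

Fix a vertex $\xi$ and put

$$F_i=P_1\times\dots\times P_i\times\{\xi_{i+1}\}\times\dots\times\{\xi_k\},\qquad i=0,\dots,k.\tag{4}$$

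Start with the constant $h_0=L(\xi)$. Given $h_{i-1}$, define for $v\in\operatorname{vert}P_i$

$$m_i(v)=\min\{L(x)-h_{i-1}(x):x\in\operatorname{vert}F_i,\ x_i=v\}.$$

Choose any vertex $a_i$ of the polyhedron

$$D_i=\{a\in R^{n_i}:\langle a,v-\xi_i\rangle\le m_i(v)\text{ for all }v\in\operatorname{vert}P_i\},$$

and set

$$h_i(x)=h_{i-1}(x)+\langle a_i,x_i-\xi_i\rangle.\tag{5}$$

THEOREM 1.1. *For every general multilinear function $L$ and every vertex $\xi$, each $D_i$ has a vertex and $h_k$ is an element of $\operatorname{conv}_PL$. Moreover, $h_k=L_\xi$ if and only if (2) holds.*

*Proof.* We show by induction that $h_i$ is a minorant on $F_i$ whose contact set contains $\xi$ and affinely spans $F_i$. This is clear for $i=0$.

The induction hypothesis gives $m_i(\xi_i)=0$. Since $\xi_i$ is a vertex, some vector has negative scalar product with $v-\xi_i$ for all other vertices $v$ of $P_i$. A large multiple of it belongs to $D_i$. The vectors $v-\xi_i$ span $R^{n_i}$, so $D_i$ contains no line and has a vertex $a_i$.

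Membership in $D_i$ says that $h_i$ is a minorant on $F_i$. At $a_i$, equality holds for $n_i$ linearly independent vectors $v-\xi_i$. The corresponding minimizers in the definition of $m_i(v)$ are contact points. Together with the contact points in $F_{i-1}$, they affinely span $F_i$.

Now suppose that (2) holds, and write $L_\xi=L(\xi)+\sum_i\langle b_i,x_i-\xi_i\rangle$. We have $L=L_\xi$ at all points that differ from $\xi$ in one argument. Hence, if $a_j=b_j$ for $j<i$, then $m_i(v)=\langle b_i,v-\xi_i\rangle$. Thus $D_i$ is a cone with apex $b_i$, and $a_i=b_i$. Conversely, $h_k=L_\xi$ implies (2), because $h_k$ is a minorant. □

REMARK 1.1. The construction uses the value of $L$ at each vertex once, as does a direct test of (2). For $x_1x_2+x_2x_3-x_1x_3$ and $\xi=0$, it gives the element $-x_3$.

For two arguments the enumeration of vertices can be avoided. After subtracting an affine function, we may write $L(x,y)=x^TAy$. Let $\nu$ be a *simple* vertex of $P_2$, so that it has exactly $n_2$ neighbours $\nu+u_1,\dots,\nu+u_{n_2}$. The equation $y-\nu=\sum_jt_j(y)u_j$ defines affine functions $t_j$, which are nonnegative on $P_2$.

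THEOREM 1.2. *For every matrix $A$ and every simple vertex $\nu$ of $P_2$, the function*

$$h(x,y)=x^TA\nu+\sum_j\mu_jt_j(y),\qquad\mu_j=\min_{z\in P_1}z^TAu_j,\tag{6}$$

*is the unique element that agrees with $L$ on $P_1\times\{\nu\}$.*

*Proof.* We have $L-h=\sum_jt_j(y)(x^TAu_j-\mu_j)\ge0$, a sum of products of valid inequalities as in [18]. Equality holds on $P_1\times\{\nu\}$ and at $(z^j,\nu+u_j)$, where $z^j$ is a vertex attaining $\mu_j$. These points affinely span $P$, so $h$ is an element.

Any minorant that agrees with $L$ on $P_1\times\{\nu\}$ has the form (6) with coefficients $\mu'_j\le\mu_j$. It lies below $h$ on $P$, so it is an element only if it equals $h$. □

REMARK 1.2. If the data are rational, the polytopes are given by inequalities and $P_2$ is simple, then (6) is computed in polynomial time by linear programming. Condition (2) at $(\eta,\nu)$ says that the single vertex $\eta$ attains all the minima $\mu_j$. For $(x_1+x_2)y_1+(x_1-x_2)y_2$ on $U^2\times U^2$ this never happens, whereas (6) applies at every $\nu$.

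## 2. A Formula for the Whole Convex Envelope

In this section $P=U^n$ and the arguments are scalars. Other boxes reduce to this case by scaling. Distances between vertices, and lengths of segments joining them, are Hamming distances.

DEFINITION 2.1. For a vertex $\xi$, let $\xi^j$ and $\xi^{ij}$ be the vertices obtained by changing the indicated coordinates. Put

$$w_{ij}=L(\xi^i)+L(\xi^j)-L(\xi)-L(\xi^{ij}),$$

$$c_1=0,\qquad c_j=\max\{0,\ w_{1j}-c_1,\ \dots,\ w_{j-1,j}-c_{j-1}\}.\tag{7}$$

The *corrected associated function* is

$$\widehat L_\xi(x)=L_\xi(x)-\sum_{j=1}^nc_j|x_j-\xi_j|.\tag{8}$$

This function is affine on $U^n$ and uses $O(n^2)$ values of $L$. Since $w_{ij}=L_\xi(\xi^{ij})-L(\xi^{ij})$, it equals $L_\xi$ when (2) holds. It may depend on the order of the variables. The construction commutes with adding an affine function and with replacing $x_j$ by $1-x_j$.

DEFINITION 2.2. A *long diagonal* of a face joins two opposite vertices of that face. A *regular tetrahedron* is the convex hull of the four even, or the four odd, vertices of a three-dimensional face. We consider two conditions on $L$.

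* **(C3)** No long diagonal and no regular tetrahedron of a three-dimensional face is a cell.
* **(C4)** No long diagonal of a four-dimensional face is a cell.

REMARK 2.1. Condition (C3) has a simple numerical form. On a three-dimensional face, average $L$ over the vertices of each of the four long diagonals and the two regular tetrahedra. Then (C3) says that, on each such face, *the least of these six averages is attained at least twice*. Indeed, these are the only simplices on the vertices of the face that contain its centre in their relative interior. Such a simplex is a cell exactly when it gives the unique cheapest representation of the centre; see [2, Proposition 1.1 and the proof of Lemma 2.1].

THEOREM 2.1. *Let $L$ be a multilinear function on $U^n$ that satisfies (C3) and (C4), and fix any order of the variables. Then every $\widehat L_\xi$ is an element, and every element is of this form. Thus*

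$$\operatorname{conv}_{U^n}L(x)=\max_{\xi\in\{0,1\}^n}\widehat L_\xi(x),\qquad x\in U^n.\tag{9}$$

*There are at most $2^{n-1}$ elements.*

The proof uses two lemmas. The first is [2, Corollary 3.2]. We reproduce its short proof because the argument is needed again below.

LEMMA 2.1. *If no one-dimensional cell has length 3 or 4, then all such cells have length at most 2.*

*Proof.* Otherwise take a shortest one of length $m\ge5$. By restricting to a face and complementing variables, we may assume that it is $[\mathbf 0,\mathbf 1]\subset U^m$. It is an edge of a two-dimensional cell, which has a third vertex $v$. The only vertices of the cube in the plane of this cell are $\mathbf 0,v,\mathbf 1-v,\mathbf 1$. Since $[\mathbf 0,\mathbf 1]$ is an edge, the cell is the triangle with vertices $\mathbf 0,v,\mathbf 1$. Its other two sides have positive lengths with sum $m$. One of them has length between $3$ and $m-1$, a contradiction. □

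LEMMA 2.2. *Under (C3) and (C4), every $n$-dimensional cell $C$ meets one of the hyperplanes $x_n=0$, $x_n=1$ in a set of dimension $n-1$.*

*Proof.* Let $C_0\times\{0\}$ and $C_1\times\{1\}$ be the two intersections, and let $V_0,V_1\subset R^{n-1}$ be the linear spaces parallel to $C_0,C_1$. Since $C$ is full-dimensional, $V_0+V_1=R^{n-1}$. Suppose that both spaces are proper. Then neither contains the other.

We first find a tetrahedral face of $C$. Choose an edge $E_0$ of $C_0$ with direction $u\notin V_1$, and a vector $z$ orthogonal to $V_0$ but not to $V_1$. Let $N$ be the set of vectors $a$ for which $\langle a,\cdot\rangle$ attains its maximum over $C_0$ exactly on $E_0$. This is a nonempty open subset of $u^\perp$. The orthogonal projection $\pi$ onto $V_1$ maps $u^\perp$ onto $V_1$, because $u\notin V_1$. Hence $\pi(N)$ is open in $V_1$.

The vectors of $V_1$ that are maximized over $C_1$ on a face of dimension at least two lie in finitely many subspaces of codimension at least two. Adding the line spanned by $\pi z$ to each of them gives finitely many proper subspaces of $V_1$. Choose $a\in N$ with $\pi a$ outside all of these.

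For every real $t$, the vector $a+tz$ is then maximized over $C_0$ on $E_0$, and over $C_1$ on a vertex or an edge. If it were always a vertex, this vertex would be locally constant in $t$, hence constant. It would then both maximize and minimize $\langle z,\cdot\rangle$ on $C_1$, contrary to the choice of $z$. So for some $t$ it is an edge $E_1$, which is not parallel to $E_0$. Choose a coefficient of $x_n$ that makes the two maxima equal. This exposes the tetrahedron

$$T=\operatorname{conv}\bigl((E_0\times\{0\})\cup(E_1\times\{1\})\bigr)$$

as a face of $C$.

Write $E_0=[p,p']$ and $E_1=[q,q']$. By Lemma 2.1 all edges of $T$ have length at most two. Thus each of $p,p'$ is within distance one of each of $q,q'$. If $p=q$, then $p'$ and $q'$ are neighbours of $p$, and they are distinct because $E_0$ and $E_1$ are not parallel. Their distance would be two, which is impossible. By symmetry, all four distances equal one. Therefore $E_0$ and $E_1$ are the diagonals of a square, and the cell $T$ is a regular tetrahedron. This contradicts (C3). □

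*Proof of Theorem 2.1.* At $\xi$, $\xi^j$ and $\xi^{ij}$, the function $L-\widehat L_\xi$ takes the values

$$0,\qquad c_j,\qquad c_i+c_j-w_{ij},\tag{10}$$

which are nonnegative by (7). Consider the convex function $\psi=\operatorname{conv}L-\widehat L_\xi$. On a cell containing $\xi$ it is affine and vanishes at $\xi$. By Lemma 2.1 and (10), it is nonnegative at the neighbours of $\xi$ in that cell, and hence on the whole cell. These cells cover a neighbourhood of $\xi$ in $U^n$. By convexity $\psi\ge0$ on $U^n$, so $\widehat L_\xi$ is a minorant.

For each $j$, one of the terms in (7) attains the maximum. Thus $\xi^j$, or some $\xi^{ij}$ with $i<j$, is a contact point. It lies in $F_j\setminus F_{j-1}$, in the notation (4). The contact set of $\widehat L_\xi$ therefore has a subset that affinely spans $F_j$, for every $j$. In particular, $\widehat L_\xi$ is an element.

Now let $h$ be any element, with cell $C$. By Lemma 2.2 we can choose $\xi_n$ so that $C\cap\{x_n=\xi_n\}$ is a full-dimensional cell of that facet. Conditions (C3) and (C4) pass to faces, so we can repeat this step. We obtain a vertex $\xi\in C$ with $\dim(C\cap F_j)=j$ for all $j$.

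We claim that $h=\widehat L_\xi$. The two functions agree on $F_0$. If they agree on $F_{j-1}$, then $h-\widehat L_\xi=\lambda|x_j-\xi_j|$ on $F_j$ for some $\lambda$. A contact point of $h$ in $F_j\setminus F_{j-1}$ gives $\lambda\ge0$, and one of $\widehat L_\xi$ gives $\lambda\le0$. The claim follows by induction.

Finally, $\xi$ and $\xi^1$ define the same faces $F_1,\dots,F_n$, and both corrected functions equal $L$ on $F_1$. The same induction gives $\widehat L_\xi=\widehat L_{\xi^1}$, which proves the bound $2^{n-1}$. □

COROLLARY 2.1. *Formula (9) holds if the restriction of $L$ to $\{0,1\}^n$ is M♮-convex, possibly after complementing some variables. In particular, it holds if*

$$L(x)=\sum_{I\in\mathcal I}\varphi_I\Bigl(\sum_{i\in I}x_i\Bigr)\quad\text{on }\{0,1\}^n,\tag{11}$$

*where the $\varphi_I$ are convex and any two sets of $\mathcal I$ are disjoint or nested.*

*Proof.* The cells of an M♮-convex function are generalized polymatroids, whose edges are parallel to vectors $e_i$ or $e_i-e_j$ [12]. A regular tetrahedron has an edge parallel to some $e_i+e_j$. Thus (C3) and (C4) hold, and they are preserved by complementation. Functions (11) are M♮-convex [12]. □

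REMARK 2.2. Class (11) contains the monomial $x_1\cdots x_n$ and all elementary symmetric polynomials. For $\sum_{i<j}x_ix_j$, let $\xi$ have ones exactly in its first $r\ge1$ places. Then $c_j=0$ for $j\le r$ and $c_j=1$ for $j>r$, and (8) becomes (3).

Theorem 2.1 is wider than Corollary 2.1. The function $(1-x_3)(1-x_1-x_2+2x_1x_2)$ is nonnegative on $U^3$ and vanishes at the ends of two long diagonals, so it satisfies (C3). Its mixed derivative in $x_1,x_3$ changes sign. Hence no complementation makes it submodular or supermodular, and in particular none makes it M♮-convex.

We turn to the converse. Call the formula *exact on a face* if (9) holds for the restriction of $L$ to that face, in every order of the free variables.

THEOREM 2.2. *If the formula is exact on every three-dimensional face, then (C3) holds. Suppose further that $L$ has degree at most three, or that none of its mixed second derivatives changes sign on $U^n$. For such $L$, the formula is exact on every face of $U^n$ if and only if (C3) holds.*

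*Proof.* Suppose that the formula is exact on $U^3$. Then every $\widehat L_\xi$ is a minorant, and every element is one of them. The contact set of $\widehat L_\xi$ contains the adjacent vertices $\xi$ and $\xi^1$, so no regular tetrahedron is a cell.

Assume that a long diagonal, say $[\mathbf 0,\mathbf 1]$, is a cell. After subtracting a minorant, $L$ vanishes at $\mathbf 0$ and $\mathbf 1$ and is positive at the other vertices. Write $g_i=L(e_i)$, $g_{ij}=L(e_i+e_j)$, and so on. At $\xi=\mathbf 0$ we have $w_{ij}=g_i+g_j-g_{ij}$. The point $(g_1,g_2,g_3)$ is interior to

$$\Pi=\{c\in R^3:c\ge0,\ c_i+c_j\ge w_{ij}\text{ for }i<j\}.$$

So some vertex $c$ of $\Pi$ has $\sum c_i<\sum g_i$. The function $L_\xi-\langle c,x\rangle$ is positive at $\mathbf 1$, and therefore $c$ is not produced by (7) in any order.

Join $i$ and $j$ when $c_i+c_j=w_{ij}$. Every component of this graph contains an odd cycle or an index with $c_i=0$, since otherwise $c$ could be perturbed in two opposite directions within $\Pi$. There are only three indices, so if $c$ has a zero coordinate, then every component contains one. Ordering the indices by their distance from the zero coordinates would then make (7) produce $c$. Consequently $c>0$, and $w_{ij}=c_i+c_j$ for all three pairs.

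In the natural order, (7) now gives $(0,w_{12},w_{13})$. The resulting function is a minorant, and evaluation at $\mathbf 1$ gives $g_1\ge g_{12}+g_{13}$. Using all orders, we get $g_i>g_{ij}$ for all $i\ne j$. The same argument at $\xi=\mathbf 1$ gives $g_{ij}>g_i$. This contradiction proves (C3).

By Theorem 2.1, it remains to show that (C3) implies (C4) for the two stated classes. Suppose that (C3) holds and that $E=[\mathbf 0,\mathbf 1]$ is a cell of a four-dimensional face, which we identify with $U^4$. Normalize $L$ as above. As in Lemma 2.1, each two-dimensional cell containing $E$ is a triangle. No side has length three, so its third vertex is some $e_i+e_j$.

Project along $E$. The six points $e_i+e_j$ go to $\pm f_1,\pm f_2,\pm f_3$ for a basis $f_1,f_2,f_3$. The image of a four-dimensional cell containing $E$ generates a pointed three-dimensional cone, whose extreme rays come from these triangles. The cone is therefore an octant. The cells containing $E$ cover a neighbourhood of its midpoint, so all eight octants occur.

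Take the cell whose octant is generated by the images of $e_1+e_2$, $e_1+e_3$ and $e_2+e_3$. Its face $x_4=0$ contains these three points and $\mathbf 0$, so by (C3) it has a further vertex. This is not $e_1$, because $2e_1=(e_1+e_2)+(e_1+e_3)-(e_2+e_3)$ projects outside the octant. The points $e_2$ and $e_3$ are excluded in the same way. So it is $e_1+e_2+e_3$.

On the vertices of a cell, $L$ agrees with an affine function. Hence $2g_{123}=g_{12}+g_{13}+g_{23}$. Applying this argument to all octants gives

$$2g_{ijl}=g_{ij}+g_{il}+g_{jl},\qquad 2g_i=\sum_{j\ne i}g_{ij}.$$

It follows that

$$\frac{\partial^2L}{\partial x_1\partial x_2}=\begin{cases}-\tfrac12(g_{13}+g_{14}+g_{23}+g_{24})<0,&(x_3,x_4)=(0,0),(1,1),\\[2pt] \tfrac12(g_{12}+g_{34})>0,&(x_3,x_4)=(0,1),(1,0).\end{cases}$$

This derivative changes sign and is not affine. So $L$ belongs to neither class. □

REMARK 2.3. We do not claim that (C4) is necessary in general, but it cannot be omitted from Theorem 2.1. Let $n=5$, and let $L$ take the values $0,0,-2,-3,-6,-8$ at the vertices with $0,1,\dots,5$ ones. By Remark 2.1 it satisfies (C3). At $\xi=(0,1,1,1,1)$ we get $c=(0,1,1,1,1)$ and $\widehat L_\xi(\mathbf 0)=2>L(\mathbf 0)$.

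## 3. The Complexity of Finding One Element

Formulas (6) and (8) are fast, but the general construction (5) may inspect exponentially many vertices. We show that no efficient general replacement is to be expected, even if it is free to choose which element to return. Functions are given by lists of rational coefficients.

THEOREM 3.1. *Unless P = NP, no polynomial-time algorithm finds an element of $\operatorname{conv}_PL$ for all instances of either of the following kinds:*

*(a) $k=3$, and each $P_i$ is a product of copies of one fixed, sufficiently large simplex;*

*(b) $k=4$, and each $P_i$ is a unit cube.*

The proof rests on the fact that the slopes of an element are bounded by those of $L$.

LEMMA 3.1. *Let $P=S_1\times\dots\times S_M$ be a product of simplices, and let $L$ be affine in each factor. Let $\omega_s$ be the largest change of $L$ between two vertices that differ only in factor $s$, and put $\Omega=\sum_s\omega_s$. Then every element $h$ satisfies*

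$$\min_PL-\Omega\le\min_Ph\le\min_PL.\tag{12}$$

*Proof.* Write $h=\sum_sh^s$ with $h^s$ affine on $S_s$. Let $\alpha,\beta$ be vertices of $S_s$. Some contact point $v$ has component $\beta$ in $S_s$, since otherwise the cell of $h$ would lie in a facet of $P$. Replacing this component by $\alpha$ gives a vertex $v'$, and

$$h^s(\alpha)-h^s(\beta)=h(v')-h(v)\le L(v')-L(v)\le\omega_s.$$

Hence $\max h-\min h\le\Omega$. Since $h\le L$ with equality somewhere, (12) follows. □

We use two known results. For every fixed $0<\delta<1/4$, it is NP-hard to distinguish the *yes* case from the *no* case in each of the following problems.

* *Label cover* [1, 14]. The input is a list of constraints $(q,q',K)$ with $q,q'\in\{1,\dots,N\}$ and $K\subset\Sigma^2$. The finite set $\Sigma$ depends only on $\delta$. A pair of maps $f,f':\{1,\dots,N\}\to\Sigma$ satisfies a constraint if $(f(q),f'(q'))\in K$. *Yes:* some pair satisfies all constraints. *No:* every pair satisfies at most a fraction $\delta$.
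* *Parity equations* [6]. The input is a list of equations $\sigma_i\sigma_j\sigma_l=b$ in $\sigma\in\{\pm1\}^N$, each with three distinct indices and $b=\pm1$. *Yes:* some $\sigma$ satisfies at least a fraction $1-\delta$. *No:* every $\sigma$ satisfies at most a fraction $1/2+\delta$.

*Proof of Theorem 3.1.* We multiply $k$ independent tests, arranged so that each argument of $L$ is absent from one of them. In the no case, that test makes all slopes in the argument small.

(a) Take a label cover instance with $\delta=1/5$, and consider three players. Draw three constraints $\gamma^1,\gamma^2,\gamma^3$ independently and uniformly. Give the two indices of $\gamma^r$, in order, to the two players other than $r$. Player $p$ thus receives a pair $u_p$ of indices and answers with a pair of labels. The players win if all three constraints are satisfied.

Let $P_p$ be the product, over the $N^2$ possible pairs $u$, of the simplex of probability distributions on $\Sigma^2$. The probability of winning is a general multilinear function $W$ on $P_1\times P_2\times P_3$, and its coefficients can be computed in polynomial time. Put $L=-W$ and let $h$ be any element.

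In the yes case $\max W=1$, so $\min h\le-1$.

In the no case, fix a vertex of $P$, that is, deterministic answers, and fix a player $p$. Condition on the constraints $\gamma^r$ with $r\ne p$. They determine $u_p$. The label that either of the other players gives for $\gamma^p$ is now a function of that player's index in $\gamma^p$ alone. So $\gamma^p$ is satisfied with conditional probability at most $\delta$. Therefore

$$0\le\Pr[\text{win and }u_p=u]\le\delta\Pr[u_p=u].$$

These terms sum over $u$ to $W$, so $W\le\delta$. Changing the answer of player $p$ to $u$ affects only the displayed term. Summing over $u$ and $p$ gives $\Omega\le3\delta$. By (12), $\min h\ge-4\delta=-4/5$.

The number $\min_Ph$ is easily computed from $h$, and it distinguishes the two cases.

(b) We use the cubes $[-1,1]^{N^3}$, which are affinely equivalent to unit cubes. Take parity equations with $\delta=1/200$. Let $\gamma=(i,j,l,b)$ be a uniformly random equation with its indices in uniformly random order. Put

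$$B(x,y,z)=\mathrm E[b\,x_iy_jz_l],\qquad\varphi(x)=B(x,x,x).$$

In the yes case $\varphi(\sigma)\ge1-2\delta$ for some $\sigma$. In the no case $\varphi\le2\delta$ on $\{\pm1\}^N$. As $\varphi$ is odd and multilinear, this gives $|\varphi|\le2\delta$ on $[-1,1]^N$, and so $|\varphi|\le54\delta$ on $[-3,3]^N$. The polarization identity

$$B(x,y,z)=\frac1{48}\sum_{\varepsilon\in\{\pm1\}^3}\varepsilon_1\varepsilon_2\varepsilon_3\,\varphi(\varepsilon_1x+\varepsilon_2y+\varepsilon_3z)$$

then gives $|B|\le9\delta$ for $x,y,z\in[-1,1]^N$.

Draw four independent copies $\gamma^1,\dots,\gamma^4$, with signs $b^1,\dots,b^4$. Give the indices of $\gamma^r$, in order, to the three players other than $r$. Player $p$ receives a triple $u_p$. Index the coordinates of $x_p\in[-1,1]^{N^3}$ by triples, and define

$$W=\mathrm E\bigl[b^1b^2b^3b^4\,x_1(u_1)x_2(u_2)x_3(u_3)x_4(u_4)\bigr],\qquad L=-W.$$

Let $h$ be any element. In the yes case, the choice $x_p(i,j,l)=\sigma_i\sigma_j\sigma_l$ gives $W=\varphi(\sigma)^4$. Hence $\min h\le-(1-2\delta)^4<-1/2$.

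In the no case, fix a vertex and a player $p$, and condition on the $\gamma^r$ with $r\ne p$. The remaining expectation is, up to sign, a value of $B$ at three sign vectors. So the contribution of the event $u_p=u$ to $W$ has absolute value at most $9\delta\Pr[u_p=u]$. Changing the sign of $x_p(u)$ reverses this contribution and leaves the others unchanged. Thus $|W|\le9\delta$ and $\Omega\le72\delta$. By (12), $\min h\ge-81\delta>-1/2$. Again $\min h$ distinguishes the cases. □

REMARK 3.1. Products of simplices are simple polytopes, and arguments on which $L$ does not depend may be added freely. Theorems 1.2 and 3.1 therefore settle the problem for products of a fixed number $k$ of simple polytopes given by inequalities: finding one element takes polynomial time for $k\le2$ and is NP-hard for $k\ge3$. The argument does not decide the narrower cases of three arguments on cubes, or of quadratic polynomials on $U^n$.
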